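# Exactly Learning Automata of Large Cover Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine on which strongly connected graphs all deterministic finite automata can be exactly learned from a single noisy walk, with no reset and no teacher. Ron and Rubinfeld showed that polynomial cover time suffices. We show that it is far from necessary: there are graphs with $n$ vertices and cover time $2^{\Omega(n)}$ on which every automaton is learnable in polynomial time. Up to polynomials, the number of steps needed equals the length of the shortest string that traverses the graph under every labeling of its edges. It is NP-hard to tell whether this length is polynomial or at least $2^{n^{1-\epsilon}}$, and no single learner that is not told the graph is efficient on all the easy graphs. Cover time does become the exact criterion if the environment may contain a clock and some vertex is reached quickly by a random walk from everywhere. Neither condition can be dropped.

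## 1 Introduction

This paper asks on which graphs a robot can learn its environment without help. The environment is a deterministic finite automaton (DFA). The robot sees a possibly corrupted output of its current state and picks the label of the next edge. It cannot be returned to the start, and nobody supplies counterexamples. At the end of its walk it must be able to predict the outputs along every future walk.

Without further assumptions the task takes exponential time [4]. In a *combination lock*, the only state with output 1 is reached by one secret string, and every wrong letter leads back to the start. Ron and Rubinfeld [18] asked whether a combinatorial property of the underlying graph can remove this obstacle, and they found one. If a random walk covers the graph in polynomial time, then every automaton on it can be learned in polynomial time, whatever its edge labels and outputs.

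It is tempting to believe that no other property will do. When the labels are arbitrary, a letter says nothing about the edge that it selects. A robot that has seen only zeros therefore appears to have nothing better than a random walk. We show that this belief is false and determine what holds in its place. Throughout, graphs are strongly connected, and inputs and outputs are binary.

Let $U(G)$ be the length of the shortest string that visits every vertex of $G$, from every start vertex and under every labeling. Our results are as follows.

- The number of steps needed to learn the automata on $G$ is polynomially related to $U(G)$, with or without noise or reset (Theorem 1).
- There are graphs of cover time $2^{\Omega(n)}$ on which all automata are learnable in polynomial time (Theorem 2).
- No algorithm that is not told the graph learns efficiently on all graphs with small $U(G)$ (Theorem 3).
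- It is NP-hard to distinguish polynomial from nearly exponential $U(G)$. So unless P = NP, no efficiently computable parameter can replace the cover time. Unless NP $\subseteq$ BPP, learning can also be computationally hard when the graph is known and few steps suffice (Theorem 4).
- Suppose that a random walk reaches some fixed vertex from everywhere in polynomial time, and that the environment may also count time modulo an arbitrary number. Then polynomial cover time is necessary and sufficient (Theorem 5). Necessity fails without the second assumption (Theorem 2) and without the first (Theorem 6).

The main idea is that a walker can steer without knowing any label. A lock of logarithmic length can be opened by trying all its keys. It can also be kept shut forever by repeating one wrong key, which a random walk does not do. Moreover, one random string is likely to be wrong for all locks at once. If different locks read their keys at different times in a periodic schedule, the walker can choose which of them opens. The lengths of paths in the graph then take over the role of labels.

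A clock defeats this strategy by changing the keys over time. For Theorem 6 we restore it with a graph that has resting places on every time scale. The graphs in our separations are built for the purpose, and we do not optimize polynomial bounds.

**Repeated games.** One motivation in [18] was optimal play against an unknown finite automaton, for which combination locks give a lower bound [10]. As explained there, exact learning without a reset lets the player find an optimal cycle. Our positive results extend this application to some families of opponents with exponential cover time.

### Other Related Work

With a teacher, all DFAs are efficiently learnable, both with a reset [5] and, if strongly connected, without one [17]. Dean et al. [9] treat noisy outputs given a distinguishing sequence. Freund et al. [11] extend [18] to state-dependent output probabilities, again in time polynomial in the cover time. Other work replaces worst-case automata by partly or wholly random ones [8, 12].

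Theorem 1 is assembled from known ideas. It uses Angluin's learner for automata whose states can all be reached [4], and the method of Rivest and Schapire for improving a homing sequence [17]. It also uses the randomly interleaved tests of Yannakakis and Lee [19] and the loops of Dean et al. [9]. The main new content is in Sections 4 to 6.

Universal traversal sequences were studied by Aleliunas et al. [1], whose argument bounds $U(G)$ by a polynomial in the cover time. Later work gives lower bounds for regular undirected graphs [7], and treats the labelings of a single clique [2, 13] or cycle [15]. All these graphs have polynomial cover time. We know of no earlier graph with a universal sequence exponentially shorter than its cover time. The controller of a biased random walk [6] also steers, but it sees the current vertex and the edges. Our hardness proof hides a random clause from the walker, as is done for partially observed decision processes in [16].

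## 2 Preliminaries

### 2.1 Basic Definitions

A *graph* is a strongly connected directed multigraph on a set $Q$ of $n\ge2$ vertices, each of outdegree 2. A *labeling* assigns 0 and 1 to the two edges leaving each vertex. It defines a transition function $\tau:Q\times\{0,1\}^*\to Q$. In a *random labeling* these assignments are independent and uniform.

An *automaton on* $G$ is a tuple $M=(Q,\tau,q_0,\gamma)$ with any labeling, any start state and any output function $\gamma:Q\to\{0,1\}$. It need not be minimal. We write $q\langle w\rangle$ for the $|w|+1$ outputs along the walk $w$ from $q$, and $\lambda$ for the empty string. Logarithms are to base 2.

The *cover time* $C(G)$ is the least $t$ such that a random walk of length $t$, from any vertex, visits all vertices with probability at least $1/2$. Under every labeling, a uniformly random string produces a random walk.

Let $\mathcal F$ be a set of graphs on $n$ vertices. A string is a *traversal sequence* for $\mathcal F$ if it visits all vertices from every start vertex, under every labeling of every member of $\mathcal F$. The least length of such a string is $U(\mathcal F)$, and $U(G)=U(\{G\})$. The next lemma is the argument of [1].

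**Lemma 2.1** *Let $x$ be a random string. Suppose that for every labeling of a member of $\mathcal F$ and all vertices $u,v$, the walk $x$ from $u$ visits $v$ with probability at least $p$. Then the concatenation of $\lceil 4n^2/p\rceil$ independent copies of $x$ is a traversal sequence for $\mathcal F$ with probability at least $3/4$.*

**Proof:** There are at most $n^{2n+2}\le e^{2n^2}$ triples $(\tau,u,v)$. For each, all copies miss $v$ with probability at most $e^{-4n^2}$. ■

In particular, $U(\mathcal F)\le 8n^2\max_{G\in\mathcal F}C(G)$.

A *route of cost $T$* from $u$ to $v$ is a random string $x$ of length at most $T$ such that, under every labeling, $\tau(u,x)=v$ with probability at least $1/T$. Concatenating a constant number of routes of polynomial cost gives a route of polynomial cost.

Call a vertex *branching* if its two edges have different heads. A path that leaves branching vertices $b$ times is followed by a uniform string of the same length with probability $2^{-b}$. This is the simplest kind of route.

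**Lemma 2.2** *If every ordered pair of vertices has a route of cost $T$, then $U(G)=O(n^4T^2)$. If the routes can be sampled in polynomial time, then a traversal sequence can be generated in polynomial time with probability at least $3/4$.*

**Proof:** Sample the route of a uniformly chosen pair, and apply Lemma 2.1 with $p=1/(n^2T)$. ■

A string containing a traversal sequence is itself one. So the probability $3/4$ can be raised to $1-\delta$ by concatenating $O(\log(1/\delta))$ attempts.

### 2.2 The Learning Models

Our algorithms work in the *noisy model* of [18]. The learner performs one walk. Each output that it observes is flipped independently with an unknown probability $\eta\le 1/2-\alpha$. It is given $n$, $\alpha$ and $\delta$. With probability at least $1-\delta$ it must output a DFA that predicts the correct outputs on every walk from its final state. Polynomial time means polynomial in $n$, $1/\alpha$ and $\log(1/\delta)$.

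Our lower bounds hold in the easier *reset model*. Here there is no noise, and the learner may return to $q_0$ at will. It must output a DFA equivalent to $M$ with probability at least $3/4$.

## 3 Exact Learning and Traversal Sequences

In this section we show that learning all automata on a set of graphs is equivalent to traversing them.

### 3.1 Learning When a Traversal Sequence is Known

We first remove the noise by repeating a string until the walk becomes periodic.

**Lemma 3.1** *Given a nonempty string $w$ and $\epsilon>0$, a procedure* Loop$(w)$ *executes $w$ repeatedly and, with probability at least $1-\epsilon$, returns the correct output sequence of the last execution. It runs in time polynomial in $n$, $|w|$, $1/\alpha$ and $\log(1/\epsilon)$.*

**Proof:** Let $N$ be the least odd integer above $\ln(n^2(|w|+1)/\epsilon)/(2\alpha^2)$. Execute $w$ a total of $m=n+Nn^2$ times. From the $n$th execution on, the states at which executions begin repeat with some period $p\le n$.

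For $r\le n^2$, let $y_r$ be the bitwise majority of the sequences observed in executions $m,m-r,\ldots,m-(N-1)r$. By Hoeffding's inequality, with probability at least $1-\epsilon$ every $y_r$ with $p\mid r$ is the desired sequence.

Return $y_r$ for any $r\le n$ such that $y_r=y_{2r}=\cdots=y_{nr}$. The value $r=p$ qualifies, and every qualifying $r$ has $y_r=y_{pr}$. ■

Next we obtain the answers to many queries at one state, although we cannot choose that state.

**Lemma 3.2** *Given a nonempty finite set $W$ of strings and $\epsilon>0$, a procedure* Snapshot$(W)$ *returns a function $f:W\to\{0,1\}$. With probability at least $1-\epsilon$ there is a state $q$ with $f(w)=\gamma(\tau(q,w))$ for all $w\in W$. The time is polynomial in $n$, the total size of $W$, $1/\alpha$ and $\log(1/\epsilon)$.*

**Proof:** Let $N=\lceil |W|\ln(2n^3|W|/\epsilon)\rceil$ and $m=n^2N$, and start with $h=\lambda$. Draw $w_1,\ldots,w_m$ independently and uniformly from $W$. Call Loop, with error $\epsilon/(2n)$, on
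$$X=h\,w_1\,h\,w_2\cdots h\,w_m\,0 .$$
This gives the output sequence $o_i$ of the $i$th copy of $h$ and the output $c_i$ at the end of $w_i$.

If $o_i=o_j$, $w_i=w_j$ and $c_i\ne c_j$ for some $i,j$, replace $h$ by $hw_i$ and draw again. This increases the number of distinct sequences $q\langle h\rangle$, so it happens at most $n-1$ times. If there is no such conflict, take a most frequent value $o$ among the $o_i$. Set $f(w)=c_i$ for any $i$ with $o_i=o$ and $w_i=w$.

For the analysis, fix states $s,p$ and a string $w\in W$, and run $X$ from $s$. The state $p_i$ before the $i$th copy of $h$ is determined by $w_1,\ldots,w_{i-1}$. Hence the probability that $p_i=p$ for at least $N$ indices, none of which has $w_i=w$, is at most $(1-1/|W|)^N$. By a union bound, with probability at least $1-\epsilon/2$ this happens for no $s,p,w$ in any of the at most $n$ draws.

The value $o$ occurs at least $nN$ times, so some state $p$ with $p\langle h\rangle=o$ occurs at least $N$ times. Every $w\in W$ is therefore tried from $q=\tau(p,h)$. Since there is no conflict, $f$ is defined everywhere and agrees with $q$. ■

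We use two known facts.

- There is a deterministic algorithm $B$ with the following property ([4]; see also [18, Section 3]). It is given a string $x$ that visits all states from $q$, and query access to $w\mapsto\gamma(\tau(q,w))$. It outputs a DFA equivalent to $M$ started at $q$, in time $T_B$ polynomial in $n$ and $|x|$.
- Every minimal DFA has a *homing sequence*, computable in polynomial time [14]. This is a string whose output sequence determines the final state.

> **Algorithm Learn-Given-Traversal$(x)$**
>
> 1. $W\leftarrow\{\lambda\}$;
> 2. $f\leftarrow$ Snapshot$(W)$;
> 3. run $B(x)$ with answers from $f$; if it queries some $w\notin W$, add $w$ to $W$ and go to 2;
> 4. minimize the output of $B$, and compute a nonempty homing sequence $h$ for it;
> 5. call Loop$(h)$, and output the minimized DFA with the state that the result determines.
>
> Figure 1: Algorithm **Learn-Given-Traversal**

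Suppose that $x$ is a traversal sequence and that all calls succeed. Each string added in Step 3 is then a query of the true run of $B$ from one of the $n$ states. So there are at most $nT_B$ additions, and $B$ finally outputs a DFA equivalent to $M$ started at some state. By strong connectivity, every state of $M$ is equivalent to a state of this DFA. Step 5 therefore identifies the current state.

We give each call error $\delta/(nT_B+2)$, and halt if the resulting time bound is exceeded.

### 3.2 Extracting a Traversal Sequence from a Learner

Suppose that $A$ learns all automata on the members of $\mathcal F$ within $T\ge1$ steps in the reset model. Run $A$, reporting output 0 at every step. With probability at least $3/4$ it outputs a DFA whose outputs are identically zero.

Fix a labeling and vertices $u,v$, and consider the automaton that starts at $u$ and has output 1 only at $v$. If no walk of our run visits $v$ from $u$, then $A$ behaves identically on this automaton, for which the zero hypothesis is wrong. So some walk of the run visits $v$ with probability at least $3/4-1/4=1/2$.

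Choose $i\le T$ uniformly, and let $x$ be the $i$th nonempty walk of the run, or $\lambda$ if there is none. Lemma 2.1 applies to $x$ with $p=1/(2T)$. Together with Section 3.1, this proves the following.

**Theorem 1** *Let $\mathcal F$ be any set of graphs on $n$ vertices.*

*(a) Given a traversal sequence $x$ for $\mathcal F$, every automaton on a member of $\mathcal F$ can be learned in the noisy model in time polynomial in $n$, $|x|$, $1/\alpha$ and $\log(1/\delta)$.*

*(b) If an algorithm learns all these automata within $T$ steps in the reset model, then $U(\mathcal F)\le 8n^2T^2$. With probability at least $3/4$, a traversal sequence is obtained from $8n^2T$ simulated runs of the algorithm.*

## 4 Exact Learning When the Cover Time is Exponential

In this section we build graphs in which the walker can steer under every labeling.

### 4.1 Door Systems

A *corridor* is a path in which every step consists of two parallel edges.

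A *lock of length $b$* has vertices $a_0,\ldots,a_b$ and $d_1,\ldots,d_b$. For $i<b$, the edges from $a_i$ lead to $a_{i+1}$ and $d_{i+1}$, and the vertices $d_1,\ldots,d_b$ form a corridor. Under any labeling, exactly one string of length $b$, the *key*, leads from $a_0$ to the *open exit* $a_b$. All others lead to the *closed exit* $d_b$. Under a random labeling, different locks have independent uniform keys.

**DEFINITION 4.1** A *door system* consists of a set of *hubs*, a sequence of *windows* of lengths $b_1,\ldots,b_s$, and a set of *doors*. Each door belongs to one window, has that window's length, and leads from one hub to another. In each window, at most one door leaves each hub, and no door leaves a hub that a door enters.

Let $P=b_1+\cdots+b_s$. The graph of the system contains, for each hub $u$, a chain of $s$ pieces that begins and ends at $u$.

- If no door leaves $u$ in window $i$, the $i$th piece is a corridor of length $b_i$.
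- If a door leads from $u$ to $v$ in window $i$, the $i$th piece is a lock of length $b_i$. The chain continues from its closed exit. Its open exit is joined to $v$ by a corridor of length $b_{i+1}+\cdots+b_s$, and is $v$ itself if $i=s$.

With $k$ hubs and $D$ doors, the graph has $\Theta((k+D)P)$ vertices. It is strongly connected if the doors connect the hubs strongly.

A *round* is a string $z=z_1\cdots z_s$ with $|z_i|=b_i$. Executed from a hub, it takes the first door whose key appears in that door's window, or returns to the hub if there is none. Every vertex has a *phase* modulo $P$, which is 0 at hubs and increases by 1 along each edge.

Call $z$ *idle* for a labeling if no $z_i$ is the key of a door in window $i$. Let $\mathrm{Press}_i(z)$ be the concatenation of the $2^{b_i}$ rounds obtained by replacing $z_i$ with each possible string.

**Lemma 4.1** *Fix any labeling. A uniformly random round $z$ is idle with probability at least $1-D2^{-\min_i b_i}$. If $z$ is idle, then $\mathrm{Press}_i(z)$ takes a hub to the other end of its door in window $i$, and to itself if it has no such door.*

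**Proof:** The first claim is a union bound. For the second, only doors in window $i$ can open. The walk returns to its hub after every round until the key is tried, and then passes the door. The new hub has no door in window $i$, so the remaining rounds return to it. ■

### 4.2 A Chain That Can Be Climbed

Take hubs $0,1,\ldots,k$, let $\beta=\lceil\log 4k\rceil$, and use three windows of lengths $\beta,2\beta,2\beta$. In the first window, every hub other than 0 has a door to 0. For $u<k$ there is a door from $u$ to $u+1$. It lies in the second window if $u$ is even and in the third if $u$ is odd. The resulting graph $G$ has $n=\Theta(k\beta)$ vertices.

In one round from a hub $u$ with $0<u<k$, a random walk falls to 0 with probability $2^{-\beta}$ and advances with probability at most $2^{-2\beta}$. So when it leaves $u$, it advances with probability at most $2^{-\beta}$. Each move from hub 0 to hub 1 thus continues to hub $k$, without a fall, with probability at most $2^{-\beta(k-1)}$. Hence
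$$C(G)\ge 2^{\beta(k-1)-1}=2^{\Omega(n)} .$$
Hub 0, however, is reached from any vertex within $P(2^\beta+1)=O(n)$ steps with probability at least $1/2$.

There are $2k$ doors, so a random round is idle with probability at least $1/2$. By Lemma 4.1, at most $k$ presses then lead from any hub to any other. Every vertex is within $P$ steps of a hub in each direction, and $2^P$ is polynomial in $n$. So all pairs of vertices have efficiently samplable routes of polynomial cost. Lemma 2.2 and Theorem 1 now give the following.

**Theorem 2** *There is an infinite family of graphs with $C(G)=2^{\Omega(n)}$ and $U(G)=n^{O(1)}$, all of whose automata can be learned in polynomial time in the noisy model. Each of these graphs has a vertex that a random walk reaches from anywhere in $O(n)$ steps with probability at least $1/2$.*

The large cover time is not caused by redundant states. If hub $k$ alone has output 1, then the minimal equivalent automaton also has cover time $2^{\Omega(n)}$.

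## 5 The Hardness of Recognizing Learnable Graphs

Steering lets an unlabeled graph demand a particular input from the walker. We use this first to hide a secret in the graph, and then to encode a formula.

### 5.1 Graphs That Check Assignments

We use three windows, numbered $0,1,2$, each of length $\beta$.

A *switch* consists of a *main hub* $v$ and two further hubs $v^0,v^1$. For $a\in\{0,1\}$, a door in window $a$ leads from $v$ to $v^a$. A door in window 2 leads from $v^a$ to a hub called the *$a$-successor* of the switch.

A *fork* is a new kind of hub, with no doors and no chain. Each of its two edges is followed by a corridor of length $P-1$, and these end at its two *children*. A walk passes a fork in exactly one round.

Let $\Phi=(\phi_1,\ldots,\phi_k)$ be CNF formulas over $m$ variables, each with $K=2^d$ nonempty clauses. The graph $G_\Phi$ has $k$ stages, followed by one more switch called the *goal*.

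- Stage $i$ is entered at the root of a complete binary tree of forks of depth $d$. Its leaves are the main hubs of switches $(i,\kappa,1,0)$, one for each clause $\kappa$ of $\phi_i$.
- In general, switch $(i,\kappa,j,e)$ reads variable $j$, and the bit $e$ records whether $\kappa$ is already satisfied. For $j<m$ its $a$-successor is the main hub of $(i,\kappa,j+1,e')$. Here $e'=1$ exactly when $e=1$ or giving variable $j$ the value $a$ satisfies $\kappa$.
- For $j=m$ and $e'=1$, the $a$-successor is the entrance of the next stage, or the goal if $i=k$. For $j=m$ and $e'=0$, it is the entrance of stage 1.
- Both successors of the goal are the entrance of stage 1.

We keep only the switches reachable from the entrance of stage 1, which makes the graph strongly connected. There are at most $12kKm$ doors, and we set $\beta=\lceil\log(24kKm)\rceil$. Thus $n=\Theta(kKm\beta)$, and $2^P$ is polynomial in $n$.

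**Lemma 5.1** *If every $\phi_i$ is satisfiable, then $U(G_\Phi)\le n^c$ for an absolute constant $c$. Given satisfying assignments, a traversal sequence can be generated in randomized polynomial time.*

**Proof:** Every vertex is joined to some main hub, and from some main hub, by a path of length at most $(d+2)P$ with at most $2P+d$ branching steps. By Lemma 2.2, it suffices to give a route of polynomial cost between any two main hubs $u$ and $v$.

A random round $z$ is idle with probability at least $1/2$. Assume that it is. From a main hub, the string
$$\mathrm{Press}_a(z)\,\mathrm{Press}_2(z)\,z^d$$
passes to the $a$-successor and comes to rest at the next main hub. We say that it *enters the value $a$*. We do not control which clause the forks select. But all clauses read the variables in the same order, so entering a satisfying assignment of $\phi_i$ passes stage $i$ in every case.

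From $u$, finish the current stage, or leave the goal, with arbitrary values. Since $u$ is known, so is the stage that follows. Continue through the stages and the goal in cyclic order, up to the arrival at the stage containing $v$. If $v$ is the main hub of the goal, simply stop there.

Otherwise, replace the last string $\mathrm{Press}_2(z)z^d$, which causes that arrival, by a uniform string of length $(d+1)P$. With probability at least $2^{-\beta}/K$, it opens the door at once and passes through the forks to the first switch of the clause of $v$. Then enter values that lead to $v$. The route has polynomial length and succeeds with probability at least $2^{-\beta}/(2K)$. ■

Let $\mathrm{val}(\phi)$ be the largest fraction of the clauses of $\phi$ satisfied by one assignment.

**Lemma 5.2** *Fix a string $x$. Under a random labeling, the walk $x$ from the entrance of stage 1 visits the goal with probability at most $|x|\prod_i \mathrm{val}(\phi_i)$.*

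**Proof:** For $0\le t<|x|$, start a walk at the entrance of stage 1 on the suffix $x_{t+1}x_{t+2}\cdots$. Let $A_t$ be the event that it passes all $k$ stages without being sent back. If $x$ visits the goal, then some $A_t$ occurs.

Fix $t$, and condition on labels of stages $1,\ldots,i-1$ that bring this walk to stage $i$. They determine its arrival time, and the labels of stage $i$ are still uniform. The forks take exactly $dP$ steps and select a uniform clause.

The value chosen at a switch, and the time at which its successor is reached, are determined by $x$, the arrival time and the four keys of the switch. The rule is the same for every switch. The $m$ switches met in the stage are distinct, so each has fresh uniform keys. Hence the assignment chosen is independent of the clause, and its distribution does not depend on $\phi_i$. If $x$ ends first, no assignment is chosen and the stage is not passed.

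The stage is therefore passed with conditional probability at most $\mathrm{val}(\phi_i)$. Multiply over $i$ and sum over $t$. ■

### 5.2 Learning When the Graph is Unknown

Take $m=K=1$. For $\sigma\in\{0,1\}^k$, let $G_\sigma$ be the graph in which $\phi_i$ requires the variable to equal $\sigma_i$. All these graphs have the same number $n=\Theta(k\log k)$ of vertices, and Lemma 5.1 applies to each.

Now choose $\sigma$ uniformly in the proof of Lemma 5.2. The value chosen in stage $i$ is independent of $\sigma_i$, so the stage is passed with conditional probability at most $1/2$. A fixed string $x$ thus visits the goal with probability at most $|x|2^{-k}$. A common traversal sequence must have length at least $2^k$, and Theorem 1 gives the following.

**Theorem 3** *Given $\sigma$, every automaton on $G_\sigma$ can be learned in polynomial time in the noisy model. An algorithm that is not given $\sigma$, and learns every automaton on every $G_\sigma$, needs $2^{\Omega(n/\log n)}$ steps even in the reset model.*

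### 5.3 Learning When the Graph is Known

Fix $0<\epsilon<1$. Let $\phi$ be a 3-CNF formula with $m$ variables and $K$ clauses, repeating clauses to make $K$ a power of 2. Let $\Phi$ consist of $k=(Km)^{\lceil 3/\epsilon\rceil}$ copies of $\phi$. Then $G_\Phi$ can be built in polynomial time, and $n=O(k^{1+\epsilon/3}\log k)$.

If $\phi$ is satisfiable, then $U(G_\Phi)\le n^c$. Otherwise $\mathrm{val}(\phi)\le1-1/K$, and Lemma 5.2 gives $U(G_\Phi)\ge e^{k/K}$. For all sufficiently large formulas, $k/K\ge k^{1-\epsilon/3}\ge n^{1-\epsilon}$.

Suppose next that a polynomial-time algorithm, given any $G$ with $U(G)\le n^c$, learns all automata on $G$. Give it $G_\Phi$ and apply Theorem 1(b), cutting off runs that exceed its time bound. Test the resulting string on a random labeling. If $\phi$ is satisfiable, the string visits the goal with probability at least $3/4$. Otherwise the probability is at most $n^{O(1)}e^{-k/K}$. This decides satisfiability with bounded error, and completes the proof of the next theorem.

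**Theorem 4** *There is a constant $c$ such that, for every fixed $0<\epsilon<1$, it is NP-hard to distinguish graphs with $U(G)\le n^c$ from graphs with $U(G)\ge2^{n^{1-\epsilon}}$. Unless* NP $\subseteq$ BPP*, no polynomial-time algorithm learns all automata on every given graph with $U(G)\le n^c$, even in the reset model.*

## 6 Exact Learning in the Presence of a Clock

Steering relied on a wrong key staying wrong. We now let the environment count time, so that its labels and outputs may vary periodically.

The product $G\times\mathbb Z_L$ has an edge from $(u,t)$ to $(v,t+1)$ for each edge from $u$ to $v$ and each $t\in\mathbb Z_L$. Every edge of the product lies on a cycle, so the product is a disjoint union of strongly connected components. Shifting $t$ shows that they are isomorphic. Let $G^{(L)}$ be one of them. It has between $\max(n,L)$ and $nL$ vertices.

Adding a clock preserves the condition of [18].

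**Lemma 6.1** *$C(G^{(L)})$ is at most polynomial in $n$, $L$ and $C(G)$.*

**Proof:** Expected return times in $G$ are at most $2C(G)+1$, so its stationary distribution has $\pi(v)\ge1/(2C(G)+1)$. The distribution $(v,t)\mapsto\pi(v)/L$ is stationary for the product. Hence every edge of $G^{(L)}$ has stationary probability at least $1/N$, where $N=2L(2C(G)+1)$.

The mean time between uses of an edge is then at most $N$, and so is the expected time to go from its tail to its head. All vertices are therefore visited in expected time at most $(nL)^2N$. ■

### 6.1 When Small Cover Time is Necessary

Let $R(G)$ be the least $t$ for which some vertex $s$ has the following property: from every vertex, a random walk of length $t$ visits $s$ with probability at least $1/2$. This quantity is small for combination locks and for the graphs of Theorem 2. It is polynomial whenever the lazy random walk mixes in polynomial time, since some vertex has stationary probability at least $1/n$.

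**Lemma 6.2** *Let $R=R(G)$ and $L=5nR$. Then $C(G)=O\big(nR\log n\cdot U(G^{(L)})\big)$.*

**Proof:** A random walk reaches any given vertex within $n$ steps with probability at least $2^{-n}$, which gives $C(G)\le n\lceil 2^n\ln 2n\rceil\le8^n$. So we may assume that $G^{(L)}$ has a shortest traversal sequence $x$ of length $T\le8^n$.

Label $G\times\mathbb Z_L$ at random. Fix a time $t$ and a vertex $u$, and execute from $(u,t)$ the next $L$ letters of $x$, or all remaining letters if there are fewer. These steps leave vertices with distinct clock values. Their projection to $G$ is therefore a random walk.

Let $s$ be the vertex in the definition of $R$. A random walk of length $L$ avoids $s$ with probability at most $2^{-5n}$. So, except with probability $Tn2^{-5n}\le1/2$, each of the above walks of full length $L$ visits $s$.

Fix $v\ne s$, and let $p$ be the probability that a random walk of length $L$ from $s$ visits $v$. The walk $x$ from $(s,0)$ visits a copy of $v$ under every labeling. Outside the exceptional event, it was at a copy of $s$ at most $L$ steps earlier. A union bound over the time of that visit gives $1/2\le Tp$.

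Consequently, a random walk of length $R+L$ from any vertex visits any given vertex with probability at least $1/(4T)$. After $\lceil4T\ln2n\rceil$ such stretches, all vertices have been visited with probability at least $1/2$. ■

Lemmas 6.1 and 6.2, combined with Lemma 2.1 and Theorem 1, give a converse to the theorem of [18].

**Theorem 5** *Let $\mathcal G$ be a class of graphs with $R(G)=n^{O(1)}$. The automata on the graphs $G^{(L)}$, for $G\in\mathcal G$ and $L\ge1$, can be learned in polynomial time in the noisy model if and only if $\mathcal G$ has polynomial cover time. If it does not, then polynomially many steps do not suffice even in the reset model with the graph known.*

### 6.2 Steering Against Every Clock

The hypothesis on $R(G)$ might look like a defect of the proof. We show that it is needed. The idea is to let a random string as long as the clock's period serve as the idle round. This requires hubs at which a random walk stays for that long, and which are joined by doors of length $O(\log nL)$. One graph must provide such hubs for every $L$.

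#### 6.2.1 The Construction

Fix $J\ge2$. The hubs are $0,1,\ldots,4^J$. Let $k=4^J+1$ and $\beta=\lceil\log 32k^2\rceil$. For $0\le j\le J$, let $S_j$ be the set of hubs divisible by $4^j$. Two consecutive members of $S_j$ are the ends of an *interval of level $j$*.

We give each hub a *height* $E$, so that the ends of an interval of level $j$ differ in height by $2^j$. Set $E(0)=0$ and $E(4^J)=2^J$. Consider an interval of level $j\ge1$ whose lower end has height $e$, and let $h=2^{j-1}$. Its five members of $S_{j-1}$, listed from the lower end, have heights
$$e,\quad e+h,\quad e+2h,\quad e+3h,\quad e+2h .$$
Let $p$ be a hub of greatest height. For $j\ge1$ and $u\in S_j$, let $I_j(u)$ be the set of hubs $v$ with $|v-u|<4^{j-1}$. The following hold.

1. The neighbors of $u$ in $S_{j-1}$ have height $E(u)+2^{j-1}$. This is immediate from the rule.
2. Every hub of $I_j(u)$ other than $u$ has height at least $E(u)+1$. Indeed, by induction on the level, the interior of an interval is strictly higher than its lower end. By property 1, $u$ is the lower end of the adjacent intervals of level $j-1$.
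3. $E(p)\ge E(u)+2^j-1$. This holds because the greatest height in $S_{i-1}$ exceeds that in $S_i$ by $2^{i-1}$.

For every interval, of every level $j$, add a door of length $2^{j+1}\beta$ from its lower end to its upper end. Add also a door of length $2^j\beta$ in the other direction. Each door has its own window.

Finally, give $p$ an *exit door* of length $\beta$ in a last window. Its open exit is the root of a balanced binary tree with one leaf for every other vertex built so far. Join each leaf to its vertex by a corridor of length at most $P$, chosen to respect phases. Call the resulting graph $G$.

There are at most $3k$ doors, and $P\le 6k\beta$. Hence $n=O(kP^2)=O(k^3\beta^2)$.

#### 6.2.2 Resting Places

**Lemma 6.3** *Let $1\le j\le J$, $u\in S_j$ and $t\le2^{\beta(2^{j-1}-1)}$. With probability at least $1-1/(4k)$, a random walk of $t$ rounds from $u$ takes no door out of $I_j(u)$, does not take the exit door, and ends at $u$.*

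**Proof:** Let $\Pi$ be the transition matrix of one random round on the hubs, with the exit door treated as closed. The true walk follows $\Pi$ until it takes the exit door. Under $\Pi$, a door of length $b$ is taken with probability between $(1-3k2^{-\beta})2^{-b}$ and $2^{-b}$.

If these probabilities were exactly $2^{-b}$, the chain would be reversible with stationary weights $2^{-\beta E(v)}$. We compare the two chains by the Markov chain tree theorem [3]. It states that the stationary probability of $v$ is proportional to the sum, over spanning trees directed toward $v$, of the product of their transition probabilities. Since $(1-3k2^{-\beta})^k\ge1/2$, the stationary distribution $\pi$ of $\Pi$ satisfies, for every $r$,
$$\Pi^r(u,v)\ \le\ \frac{\pi(v)}{\pi(u)}\ \le\ 2\cdot2^{-\beta(E(v)-E(u))}. \tag{1}$$

Let $h=2^{j-1}$. Consider a door of length $b$ at a hub $v$, which either leads out of $I_j(u)$ or is the exit door. We claim that
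$$\beta E(v)+b\ \ge\ \beta(E(u)+h). \tag{2}$$
For the exit door this follows from property 3. Otherwise, if $v=u$, the door has level at least $j-1$, so $b\ge h\beta$. If $v\ne u$, then $v\notin S_{j-1}$, so the door has level below $j-1$ and ends at a neighbor $v'$ of $u$ in $S_{j-1}$. Every door satisfies $b\ge\beta(E(v')-E(v))$, and property 1 gives (2).

By (1) and (2), each such door is taken in a given round, before any earlier use of the exit door, with probability at most $2\cdot2^{-\beta h}$. By (1) and property 2, the chain $\Pi$ ends in $I_j(u)\setminus\{u\}$ with probability at most $2k2^{-\beta}$. The total probability of failure is at most
$$6kt\,2^{-\beta h}+2k2^{-\beta}\ \le\ 8k2^{-\beta}\ \le\ \frac1{4k}. \qquad ■$$

Taking $j=J$ and $u=0$ shows that $C(G)\ge2^{\beta(2^{J-1}-1)}=2^{\Omega(n^{1/6})}$.

#### 6.2.3 Routes for a Given Clock

Fix $L$. In the rest of this section, "polynomial" means polynomial in $nL$. Let $j\ge1$ be the least integer with $L\le2^{\beta(2^{j-1}-1)}$. By minimality, $2^{\beta2^j}\le(2^\beta L)^4$, which is polynomial.

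Suppose first that $j\le J$. We construct a route from any vertex $(u,t_0)$ of $G^{(L)}$ to any vertex $(v,t_1)$. It has five parts. All but the third are uniform strings, whose behavior does not depend on the labeling.

1. *Reach a hub.* If $u$ is in the tree, follow a fixed branch and its corridor. From then on, take the closed exit of every lock. This path is followed with probability at least $1/(8n)$.

2. *Reach $S_j$.* At most two doors of each level below $j$ suffice, and their total length is at most $4\cdot2^j\beta$. A door of length $b$ is taken in a given round with probability at least $2^{-2b}$. So this part succeeds with probability at least $2^{-8\cdot2^j\beta}$.

3. *Steer to a member $u'$ of $S_j$ nearest to $p$.* Draw a uniform string $y$ of $L-1$ rounds and a uniform round $z$. We execute blocks consisting of $y$ followed by one round. A block has length $LP$, so all blocks begin at the same clock value.

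   By Lemma 6.3 and a union bound, with probability at least $3/4$ the string $y$, begun at this clock value, takes every hub of $S_j$ to itself. The last rounds of all blocks also begin at a common clock value, so in them each door has one fixed key. With probability at least $1-3k2^{-\beta}\ge3/4$, the round $z$ is idle for these keys.

   Assume both events, and insert $y$ before every round of each press. The proof of Lemma 4.1 then applies to the doors of level $j$, whose ends lie in $S_j$. At most $k$ such presses reach $u'$. Their total length is at most $k\,2^{2^{j+1}\beta}LP$.

4. *Wait.* Execute $r<L$ uniform rounds, with $r$ chosen below. By Lemma 6.3, the walk is again at $u'$ with probability at least $1/2$.

5. *Reach $v$.* Go from $u'$ to $p$ with the same bound as in part 2. Take the exit door, which has probability at least $2^{-2\beta}$. Follow the tree and a corridor as far as $v$, which has probability at least $1/(2n)$.

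It remains to arrive at the right clock value. Some path in $G$ from $u$ to $v$ has length congruent to $t_1-t_0$ modulo $L$. Because of the phases, all paths from $u$ to $v$ have the same length modulo $P$. Hence some $r<L$ makes our route end at $(v,t_1)$. The route has polynomial cost and can be sampled efficiently, so Lemma 2.2 applies.

If $j>J$, then $2^{\beta2^J}$ is polynomial. Any two hubs are joined by doors of total length $O(2^J\beta)$. With parts 1 and 5, this shows that $C(G)$ is polynomial. Lemmas 6.1 and 2.1 then supply a traversal sequence for $G^{(L)}$.

In both cases Theorem 1 turns the traversal sequence into a learning algorithm, and we obtain our last result.

**Theorem 6** *There is an infinite family of graphs with $C(G)=2^{\Omega(n^{1/6})}$ such that $U(G^{(L)})=(nL)^{O(1)}$ for all $L\ge1$, with an absolute constant in the exponent. Given $G$ and $L$, every automaton on $G^{(L)}$ can be learned in polynomial time in the noisy model.*
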